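\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\Large Accelerated Margin Maximization Rates for Arbitrary Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

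\begin{abstract}
On separable data, a first-order method maximizes the margin in the norm that defines its geometry. Accelerated rates are known for strongly convex norms and for a few special norms such as $\ell_\infty$. For an arbitrary norm, the best known guarantee without polynomial dependence on the dimension is that of steepest descent, which takes order $\varepsilon^{-2}$ passes over the data to come within $\varepsilon$ of the maximal margin. We show that \emph{every} norm admits acceleration. Up to polylogarithmic factors, a randomized method needs $\varepsilon^{-1}$ rounds of matrix-vector products with $\varepsilon^{-2}$ products in total, or alternatively $\varepsilon^{-4/3}$ products in total. For every unconditional norm, $\varepsilon^{-1}$ products suffice. The number of rounds is optimal: for the $\ell_\infty$ and spectral norms, any randomized method needs $\Omega(\varepsilon^{-1})$ rounds, even with polynomially many products per round. Randomization is necessary: for some norm of polynomial dimension, no deterministic method beats steepest descent by more than a constant factor. Our main tool is a recovery theorem valid in every finite-dimensional normed space, proved with Pisier's $K$-convexity inequality. It lets the players of the margin game learn their regularizer from a few random combinations of the data. The results for arbitrary norms bound access to the data, not running time.
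\end{abstract}

\section{Introduction}

A separable training set has infinitely many perfect linear classifiers, and the optimization method decides which one is found. Gradient descent on the exponential loss finds the $\ell_2$-maximal margin classifier \cite{soudry,jt}, and steepest descent in a norm $\|\cdot\|$ maximizes the $\|\cdot\|$-margin \cite{gunasekar}. Adam is associated in this way with the $\ell_\infty$ norm \cite{zzc}, and Muon with the spectral norm \cite{fst}. The norm therefore determines \emph{which} classifier is found. This paper asks how much the norm limits the \emph{speed} at which it can be found.

For any norm, steepest descent with normalized steps has margin error $\Ot(1/\sqrt T)$ after $T$ iterations \cite{nacson,fst}. With a constant step it coincides with Hedge playing against best responses, and its error on $n$ examples is at most $\sqrt{2\log n/T}$ \cite{fs}. Wang, Hu, Gentile, Muthukumar and Abernethy \cite{wang} obtained much faster rates, $\Ot(1/T)$ and $\Ot(1/T^2)$, by casting mirror descent and steepest descent as no-regret dynamics in a regularized bilinear game. Their bounds require $\frac12\|\cdot\|^2$ to be strongly convex, and they list norms without this property among their open questions. For $\ell_\infty$, area convexity gives $\Ot(1/T)$ \cite{sherman,jt2}, through a regularizer built for the cube. To our knowledge, no rate better than $1/\sqrt T$ was known for general norms without a factor polynomial in the dimension $d$.

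\subsection{Main results and techniques}

We count products of the data matrix or its transpose with a vector, which we call \emph{queries}. We also count \emph{rounds}, which are batches of queries that can be answered in one pass over the data. Our results are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item For \emph{every} norm, a randomized method has error $\Ot(1/T)$ after $T$ rounds and $\Ot(T^2)$ queries. With $\Ot(T)$ queries, its error is $\Ot(T^{-3/4})$ (Theorem~\ref{thm:main}).
\item For every unconditional norm, an explicit method has error $\Ot(1/T)$ with $\Ot(T)$ queries (Theorem~\ref{thm:unc}).
\item For the $\ell_\infty$ and spectral norms, every randomized method has error $\Omega(1/T)$ after $T$ rounds, even with polynomially many queries (Theorem~\ref{thm:rand}). So $1/T$ is the minimax rate per round over all norms, and area convexity is optimal among randomized methods, both up to logarithms.
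\item For some norm of dimension polynomial in $T$, every deterministic method has error $\Omega(\sqrt{\log n/T})$ (Theorem~\ref{thm:det}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Norm} & \textbf{Method} & \textbf{Ref.} & \textbf{Rounds} & \textbf{Queries}\\
\midrule
Any & steepest descent & \cite{fs} & $\Oh(\varepsilon^{-2}\log n)$ & $\Oh(\varepsilon^{-2}\log n)$\\
$\ell_\infty$ & area convexity & \cite{sherman,jt2} & $\Ot(\varepsilon^{-1})$ & $\Ot(\varepsilon^{-1})$\\
\midrule
Any & randomized & Theorem~\ref{thm:main} & $\Ot(\varepsilon^{-1})$ & $\Ot(\varepsilon^{-2})$\\
Any & randomized & Theorem~\ref{thm:main} & $\Ot(\varepsilon^{-4/3})$ & $\Ot(\varepsilon^{-4/3})$\\
Unconditional & randomized & Theorem~\ref{thm:unc} & $\Ot(\varepsilon^{-1})$ & $\Ot(\varepsilon^{-1})$\\
\midrule
$\ell_\infty$, spectral & all randomized & Theorem~\ref{thm:rand} & $\Omega(\varepsilon^{-1})$ & any $\mathrm{poly}(1/\varepsilon)$\\
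Worst case & all deterministic & Theorem~\ref{thm:det} & $\Omega(\varepsilon^{-2}\log n)$ & any $\mathrm{poly}(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Cost of coming within $\varepsilon$ of the maximal margin. In the lower bounds, $n$ and $d$ are polynomial in the number of queries.}
\label{tab}
\end{table}

We start from the game view of \cite{wang}. In that game the classifier's regularizer does not have to be strongly convex in the norm. It only has to be bounded on the unit ball and to dominate the quadratic form $\sum_i\mu_i\ip{a_i}{w}^2$ of the data, for suitable weights $\mu$. We show that such a regularizer can be learned from a small linear sketch in any normed space. The key step is Theorem~\ref{thm:rec}: from $\Ot(k)$ random signed sums of unit vectors, one can estimate all of them so that the \emph{errors} have Rademacher complexity $\Ot(1/\sqrt k)$. The estimates are known exactly, and the errors can be safely subsampled. We then halve the sample and repeat.

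\subsection{Additional related work}

Accelerated margin rates in the Euclidean case are due to \cite{jst,perceptron}. Rates for mirror descent with momentum and homogeneous potentials appear in \cite{yang}.

The query model is that of Kornowski and Shamir \cite{ks}. They prove a deterministic $\widetilde\Omega(\varepsilon^{-2/3})$ bound for all $\ell_p$ norms and ask about randomized methods. Karmarkar, O'Carroll and Sidford \cite{kos} match this bound for $\ell_1$ and $\ell_2$ by learning a low-rank model of the matrix. Wu and Fang \cite{wf} report randomized $\widetilde\Omega(\varepsilon^{-2/3})$ bounds for the saddle-point gap in those two geometries. Diakonikolas and Kornowski \cite{dk} prove a deterministic $\widetilde\Omega(1/\varepsilon)$ bound for packing and covering programs with multiplicative error.

Several of our ingredients come from earlier work. The dynamics use optimistic online learning \cite{rs} with a correction term in the exponent, as in \cite{sl}. Repeated halving is a standard device in spectral approximation \cite{cohen}, and Theorem~\ref{thm:unc} uses Indyk's Cauchy sketch \cite{indyk}. The randomized lower bound draws on pointer chasing \cite{nw} and on addressing problems that are hard for simultaneous messages \cite{bgkl,bjks}. It uses the usual Gaussian conditioning argument for matrix-vector queries (see, e.g., \cite{bhsw}). The deterministic lower bound combines the telescoping matrix of \cite{ks} with a norm modeled on James's tree space \cite{james}.

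\section{Preliminaries}

\noindent\textbf{Notation}\ \ Fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $\B$. Its dual norm is $\|\cdot\|_*$, with unit ball $\B_*$. Products, powers, absolute values, maxima and inequalities of vectors are taken coordinatewise. The Bregman divergence of $\psi$ is $D_\psi(u,w)=\psi(u)-\psi(w)-\ip{\nabla\psi(w)}{u-w}$. The letter $C$ denotes absolute constants, and $\Ot$ hides polylogarithmic factors in all parameters. For a matrix $E$ with rows $e_1,\dots,e_m$ and independent uniform signs $\sigma_i$, let
\[
\rad(E)=\frac1m\,\E_\sigma\Big\|\sum_{i=1}^m\sigma_ie_i\Big\|_*=\E_\sigma\sup_{w\in\B}\frac1m\sum_{i=1}^m\sigma_i\ip{e_i}{w}.
\]
This is a norm on $m\times d$ matrices.

\medskip\noindent\textbf{Basic setting}\ \ The data matrix $A\in\R^{n\times d}$, $n\ge2$, has rows $a_i=y^{(i)}x^{(i)}$, where $x^{(i)}$ is a feature vector and $y^{(i)}\in\{\pm1\}$ is its label.

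\begin{ass}\label{ass}
$\|a_i\|_*\le1$ for all $i\in[n]$.
\end{ass}

\begin{definition}[Margin error]
Let $\gamma=\max_{w\in\B}\min_i\ip{a_i}{w}$. For $w\in\B$, let $\gap(w)=\gamma-\min_i\ip{a_i}{w}$.
\end{definition}

If $\gap(w)<\gamma$, then the normalized margin $\min_i\ip{a_i}{w}/\|w\|$ is at least $\gamma-\gap(w)$. Conversely, any classifier can be normalized to lie in $\B$. So our upper and lower bounds both apply to the normalized margin.

\begin{definition}[Queries and rounds]
A query is a pair $(p,w)\in\R^n\times\R^d$, and its answer is $(A^\top p,Aw)$. We call the two halves a left query and a right query. A round is a batch of queries chosen before any of their answers is seen. An algorithm knows the norm, accesses $A$ only by queries, and outputs a point of $\B$.
\end{definition}

A gradient of the exponential loss costs two queries in two rounds. We use three classical facts.
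\begin{itemize}
\item \emph{John's theorem.} After a linear change of coordinates, $\|x\|_*\le\|x\|_2\le\sqrt d\,\|x\|_*$ for all $x$. In these coordinates $\rad(E)\le\|E\|_F/m$.
\item \emph{Pisier's inequality} (\cite{pisier}; see also \cite[Ch.~14]{ms}). There is $K_d\le C\log(1+d)$ such that, for every norm on $\R^d$, every $F:\{\pm1\}^q\to\R^d$ and uniform $\tau$,
\begin{equation}\label{eq:pisier}
\E\Big\|\sum_{j=1}^q\tau_j\widehat F_j\Big\|_*^2\le K_d^2\;\E\|F(\tau)\|_*^2,\qquad\text{where }\widehat F_j=\E[\tau_jF(\tau)].
\end{equation}
\item \emph{The contraction principle} \cite[Ch.~4]{lt}. If $\phi$ is $c$-Lipschitz, then $\E\sup_{z\in S}\sum_i\sigma_i\phi(z_i)\le c\,\E\sup_{z\in S}\sum_i\sigma_iz_i$ for every bounded $S\subset\R^m$.
\end{itemize}

\section{A Game Framework with a Learned Regularizer}

We solve the game $\max_{w\in\B}\min_{p}p^\top Aw$, with $p$ in the probability simplex, by the following dynamics. The vector $\mu_t$ records the largest weight that each example has received.

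\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Protocol 1.} Let $0<\eta\le1/24$, $\mu_0=\one/n$, $w_0=\widetilde w_0=0$ and $\psi_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item The $p$-player plays $p_{t,i}\propto\mu_{t-1,i}^{-1/2}\exp(-\eta\ip{a_i}{\widetilde w_{t-1}+w_{t-1}})$. Set $\mu_t=\max(\mu_{t-1},p_t)$.
\item Choose a differentiable convex function $\psi_t\ge\psi_{t-1}$.
\item The $w$-player plays $w_t\in\argmax_{w\in\B}\ \sum_{s\le t}p_s^\top Aw-4\eta\,\psi_t(w)$. Set $\widetilde w_t=\widetilde w_{t-1}+w_t$.
\end{enumerate}
\textbf{Output:} $\overline w_T=\widetilde w_T/T$.
\end{minipage}}
\end{center}

The vector $-A^\top p_t$ is the normalized gradient of a reweighted exponential loss at an extrapolated point. Protocol~1 is thus a Nesterov-type mirror descent, as in \cite{wang}, whose potential depends on the data.

\begin{theorem}\label{thm:game}
Suppose Assumption~\ref{ass} holds. Suppose that for $0\le t<T$ there are numbers $\xi_t\ge0$ with
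\begin{equation}\label{eq:dom}
D_{\psi_t}(u,w)\ge\sum_i\mu_{t,i}\ip{a_i}{u-w}^2-\xi_t\qquad\text{for all }u,w\in\B.
\end{equation}
Let $R_T=\max_\B\psi_T+\sum_{t<T}\xi_t$. Then
\[
T\cdot\gap(\overline w_T)\le\frac{2\log n}{\eta}+4\eta R_T-\frac{\|\mu_T\|_1}{4\eta}.
\]
In particular, let $\kappa\ge1$ and $\eta=1/(24\sqrt\kappa)$. If $R_T\le\kappa\|\mu_T\|_1$, then $\gap(\overline w_T)\le48\sqrt\kappa\,\log n/T$. If $\E R_T\le\kappa\,\E\|\mu_T\|_1$, the same bound holds in expectation.
\end{theorem}

We can always take $\xi_0=4$. The factor $\mu^{-1/2}$ in Step~1 produces the negative term in the bound. This term pays for the growth of the regularizer when the $p$-player moves to new examples.

\subsection{Proof of Theorem~\ref{thm:game}}

Let $\ell_t=Aw_t$, $r_t=\ell_t-\ell_{t-1}$ and $c_t=\frac12\log(\mu_t/\mu_{t-1})\ge0$. We first show by induction that
\begin{equation}\label{eq:stab}
p_t\le e^{1/2}\mu_{t-1},\qquad\text{and hence}\qquad c_t\le1/4.
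\end{equation}
We have $p_1=\mu_0$. For $t\ge2$, $p_t$ is proportional to $p_{t-1}\exp(-\eta(2\ell_{t-1}-\ell_{t-2})-c_{t-1})$. The entries of the exponent lie in an interval of length $6\eta+1/4\le1/2$. So $p_t\le e^{1/2}p_{t-1}\le e^{1/2}\mu_{t-1}$.

For the $p$-player, let $Z_t=\sum_i\exp(-\sum_{s\le t}(\eta\ell_{s,i}+c_{s,i}))$. Then
\[
\frac{Z_t}{Z_{t-1}}=\frac{\ip{p_t}{e^{-\eta r_t-c_t}}}{\ip{p_t}{e^{\eta\ell_{t-1}}}}.
\]
Apply Jensen's inequality to the denominator. In the numerator use $e^{-y}\le1-y+y^2$ for $y\ge-1$, together with $(\eta r_t+c_t)^2\le2\eta^2r_t^2+c_t/2$. This gives
\[
\log\frac{Z_t}{Z_{t-1}}\le-\eta\ip{p_t}{\ell_t}+2\eta^2\ip{p_t}{r_t^2}-\tfrac12\ip{p_t}{c_t}.
\]
Wherever $c_{t,i}>0$ we have $p_{t,i}=\mu_{t,i}$. Since $x\log(x/y)\ge x-y$, it follows that $\ip{p_t}{c_t}\ge\frac12(\|\mu_t\|_1-\|\mu_{t-1}\|_1)$. Also $Z_0=n$, and $\log Z_T\ge-\eta\sum_t\ell_{t,i}-\frac12\log n$ for every $i$. Summing over $t$ and using \eqref{eq:stab},
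\begin{equation}\label{eq:p}
\sum_t\ip{p_t}{\ell_t}-T\min_i\ip{a_i}{\overline w_T}\le\frac{3\log n}{2\eta}+4\eta\sum_t\ip{\mu_{t-1}}{r_t^2}-\frac{\|\mu_T\|_1-1}{4\eta}.
\end{equation}

For the $w$-player, let $F_t$ be the objective in Step~3, with $F_0=0$. By $\psi_t\ge\psi_{t-1}$ and the optimality of $w_{t-1}$,
\[
F_t(w_t)\le F_{t-1}(w_t)+\ip{p_t}{\ell_t}\le F_{t-1}(w_{t-1})-4\eta D_{\psi_{t-1}}(w_t,w_{t-1})+\ip{p_t}{\ell_t}.
\]
Comparing with a maximal margin classifier gives $F_T(w_T)\ge T\gamma-4\eta\max_\B\psi_T$. So by \eqref{eq:dom},
\[
T\gamma-\sum_t\ip{p_t}{\ell_t}\le4\eta R_T-4\eta\sum_t\ip{\mu_{t-1}}{r_t^2}.
\]
Add this to \eqref{eq:p} and use $\frac32\log n+\frac14\le2\log n$. The last two claims follow because $4\eta\kappa\le1/(4\eta)$. \qed

\section{Fast Rates without Strong Convexity}

It remains to construct the regularizers. The proofs for this section and the next are in Section~\ref{sec:proofs}.

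\subsection{Arbitrary norms}

Unit vectors in a general normed space need not cancel when added with random signs, so $\rad(A)$ can be as large as $1$. The next theorem says that the part of the data that fails to cancel can be recovered from a few signed sums.

\begin{theorem}[Recovery]\label{thm:rec}
Fix any norm on $\R^d$ and integers $m,k\ge1$. Let $J=\lceil\log_2(2dk)\rceil$, and let $G$ be a uniformly random $Jk\times m$ sign matrix. There is a map $(G,GA)\mapsto\widehat A$, whose values have rows in $\B_*$, such that for every $A\in\R^{m\times d}$ with rows in $\B_*$,
\[
\E_G\,\rad(A-\widehat A)\le\frac{CJ^2}{\sqrt k}.
\]
\end{theorem}

Applying this to a sample, to half of it, to a quarter of it, and so on, gives the following.

\begin{theorem}[Learning a regularizer]\label{thm:sketch}
Suppose Assumption~\ref{ass} holds for an arbitrary norm. Let $\nu\in\R^n$ be nonnegative, and let $k$ and $J$ be as above. One round of $\Oh(J^2k)$ random left queries yields a positive semidefinite quadratic form $Q$ with $\max_\B Q\le CJ^2\|\nu\|_1$ and
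\[
\E\sup_{w\in\B}\Big[\sum_i\nu_i\ip{a_i}{w}^2-Q(w)\Big]\le\frac{CJ^4\|\nu\|_1}{\sqrt k}.
\]
\end{theorem}

The guarantee is uniform over $\B$, so it applies to iterates that depend on $Q$. Using it in Protocol~1 gives our main result.

\begin{theorem}[Acceleration in every norm]\label{thm:main}
Fix any norm on $\R^d$ and integers $k\ge T\ge1$, and let $\Lambda=1+\log(dk)$. There is a randomized algorithm with $2T$ rounds and $\Oh(\Lambda^3k)$ queries such that, under Assumption~\ref{ass},
\[
\E\,\gap(\overline w_T)\le C\Lambda^{5/2}\log n\,\Big(\frac1T+\frac1{T^{1/2}k^{1/4}}\Big).
\]
\end{theorem}

With $k=T^2$, error $\varepsilon$ takes $\Ot(1/\varepsilon)$ rounds and $\Ot(1/\varepsilon^2)$ queries. This matches the query count of steepest descent with quadratically fewer passes. With $k=T$, it takes $\Ot(\varepsilon^{-4/3})$ queries. Since $\gap\ge0$, keeping the best of a few parallel runs gives the same bounds with high probability. The decoder of Theorem~\ref{thm:rec} is a finite table obtained from the minimax theorem, and we do not claim that it can be computed efficiently.

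\subsection{Unconditional norms}

A norm is \emph{unconditional} if it is unchanged by flipping the signs of coordinates. Examples are all $\ell_p$ norms, their weighted and nested versions, and group norms with arbitrary overlaps. For these norms an explicit separable regularizer works, and it needs fewer queries.

\begin{theorem}\label{thm:unc}
Suppose Assumption~\ref{ass} holds for an unconditional norm, and let $0<\delta\le1/2$. Protocol~1 can be run with $2T$ rounds and $\Oh(T\log(dT/\delta))$ queries so that, with probability at least $1-\delta$,
\[
\gap(\overline w_T)\le\frac{C\log n\sqrt{\log(1+d)}}{T}.
\]
\end{theorem}

\section{Lower Bounds}

\subsection{Randomized methods}

\begin{theorem}\label{thm:rand}
Let $\|\cdot\|=\|\cdot\|_\infty$. For all $N\ge T\ge1$ there are $n,d\le(2N)^C$ and a distribution over matrices satisfying Assumption~\ref{ass} and $\gamma\ge1/(120T)$ with the following property. Every randomized algorithm with $T$ rounds and $N$ queries outputs $w$ with $\gap(w)\ge\gamma/2$, with probability at least $0.9$. This holds even if every query also returns the products with the entrywise absolute value $|A|$.
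\end{theorem}

We allow products with $|A|$ because the methods of \cite{sherman,jt2} use them. The theorem transfers to the spectral norm: place the data on the diagonal, and note that $\max_j|W_{jj}|\le\|W\|_{\rm op}$. The bound also persists for large margins. Replacing $a_i$ by $(1,a_i)/2$ makes the margin at least $1/2$ and leaves an error of at least $1/(480T)$. So the $\Ot(1/(\gamma^2T^2))$ rate of \cite{wang} cannot be extended to these norms by any method in this model.

\subsection{Deterministic methods}

\begin{theorem}\label{thm:det}
For all $N\ge T\ge1$ there is a norm on $\R^d$, $d\le(2N)^C$, with the following property. Let $144N^2\le n\le e^T$. For every deterministic algorithm with $T$ rounds and $N$ queries, there is an $n\times d$ matrix satisfying Assumption~\ref{ass} and $\gamma\ge\frac1{12}\sqrt{\log n/T}$ on which the output has $\min_i\ip{a_i}{w}\le0$.
\end{theorem}

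This matches the bound $\sqrt{2\log n/T}$ for steepest descent. Together with Theorem~\ref{thm:main}, it separates randomized from deterministic methods polynomially, both in rounds and in queries.

\section{Proofs of the upper and lower bounds}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rec}}

The proof has three steps. We first show that any bounded estimate consistent with the sketch is nearly unbiased. We then show that, for posterior means, small bias implies small error. Finally we remove the prior. Let $\varepsilon_0=(1+2\sqrt3K_d)/\sqrt k$.

\begin{lemma}\label{lem:bias}
Let $G$ be uniform on $\{\pm1\}^{k\times m}$, and let $f(G)\in\R^{m\times d}$ be any function of $G$. Suppose that the rows of $f(G)$ have $\|\cdot\|_*$-norm at most $2$, and the rows of $Gf(G)$ have $\|\cdot\|_*$-norm at most $1/\sqrt k$. Then $\rad(\E f)\le\varepsilon_0$.
\end{lemma}

\begin{proof}
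Let $f_i$ be the rows of $f$, and put $c_{ijl}=\E[G_{li}G_{lj}f_i]$ for $i\ne j$. Multiply row $l$ of $Gf$ by $G_{lj}$, take expectations, and average over $l$. This gives
\begin{equation}\label{eq:fourier}
\E f_j=z_j-\frac1k\sum_{i\ne j}\sum_{l=1}^kc_{ijl},\qquad\text{with }\|z_j\|_*\le1/\sqrt k.
\end{equation}
Fix $i$. The signs $\tau_{lj}=G_{li}G_{lj}$, for $l\in[k]$ and $j\ne i$, are independent and uniform. The function $F(\tau)=\E[f_i\mid\tau]$ has norm at most $2$, and $\E[\tau_{lj}F]=c_{ijl}$. So \eqref{eq:pisier} gives
\[
\E\Big\|\sum_{j\ne i}\sum_l\tau_{lj}c_{ijl}\Big\|_*\le2K_d.
\]
Let $\sigma_j$ be the sign of $\sum_l\tau_{lj}$, with ties broken by fair coins. The $\sigma_j$ are independent uniform signs. By symmetry, $\E[\tau_{lj}\mid\sigma]=\beta\sigma_j$ with $\beta=\frac1k\E|\sum_l\tau_{lj}|$, and Khintchine's inequality gives $\beta\ge1/\sqrt{3k}$. By Jensen's inequality,
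\[
\E\Big\|\sum_{j\ne i}\sigma_j\sum_lc_{ijl}\Big\|_*\le2K_d\sqrt{3k}.
\]
Summing over $i$ and using \eqref{eq:fourier} gives $m\rad(\E f)\le m/\sqrt k+2mK_d\sqrt{3/k}$.
\end{proof}

Work in John's coordinates. Split the sketch into blocks $G_1,\dots,G_J$ of $k$ rows each. Let $Y_t$ be $G_tA$ with each entry rounded down to a multiple of $1/\sqrt{dk}$. The decoder will use only $(G_t,Y_t)_{t\le J}$, which takes finitely many values.

\begin{lemma}\label{lem:bayes}
Let $A$ be random and independent of the $G_t$, with finite support and rows in $\B_*$. Let $\F_t$ be generated by $(G_s,Y_s)_{s\le t}$. Then $\E\,\rad(A-\E[A\mid\F_J])\le2J\varepsilon_0+1/\sqrt k$.
\end{lemma}

\begin{proof}
For a random matrix $X$, define $\mathsf P_tX=\E\big[\,\E[X\mid\F_{t+1}]\ \big|\ A,\F_t\big]$.

Fix $A$ and $\F_t$. Then $f=A-\E[A\mid\F_{t+1}]$ is a function of the uniform matrix $G_{t+1}$, and its rows have norm at most $2$. Rounding cells are convex, so $G_{t+1}A$ and $G_{t+1}\E[A\mid\F_{t+1}]$ lie in the same cell. Each row of $G_{t+1}f$ therefore has Euclidean norm, and hence $\|\cdot\|_*$-norm, at most $1/\sqrt k$. By Lemma~\ref{lem:bias},
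\begin{equation}\label{eq:bias}
\rad(A-\mathsf P_tA)\le\varepsilon_0.
\end{equation}

We now construct decompositions $A=M_t+S_t+V_t$ in which $M_t$ is $\F_t$-measurable, $S_t$ and $V_t$ are functions of $(A,\F_t)$, and
\[
\E\,\rad(S_t)\le t\varepsilon_0,\qquad\E\|V_t\|_F^2\le2^{-t}md.
\]
Start with $M_0=S_0=0$ and $V_0=A$. Given the decomposition at time $t$, let $V'=\E[V_t\mid\F_{t+1}]$. Then $\E\|V_t\|_F^2=\E\|V_t-V'\|_F^2+\E\|V'\|_F^2$, so one of the two terms is at most half of the total.

If it is the first term, take $(M_{t+1},S_{t+1},V_{t+1})=(M_t+V',\,S_t,\,V_t-V')$.

If it is the second term, take
\[
M_{t+1}=M_t,\qquad S_{t+1}=\mathsf P_tS_t+(A-\mathsf P_tA),\qquad V_{t+1}=\mathsf P_tV_t=\E[V'\mid A,\F_t].
\]
These sum to $A$ because $\mathsf P_tM_t=M_t$. Jensen's inequality gives $\E\|V_{t+1}\|_F^2\le\E\|V'\|_F^2$ and $\E\,\rad(\mathsf P_tS_t)\le\E\,\rad(S_t)$. With \eqref{eq:bias}, this completes the induction.

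Finally, $A-\E[A\mid\F_J]=(S_J-\E[S_J\mid\F_J])+(V_J-\E[V_J\mid\F_J])$. The first part contributes at most $2J\varepsilon_0$. The second contributes at most $\sqrt{2^{-J}md}/m\le1/\sqrt k$.
\end{proof}

A decoder is a map from the finite set of observations to $\B_*^m$. Decoders form a compact convex set, and for each $A$ the risk $\E_G\rad(A-\widehat A)$ is convex and continuous in the decoder. Let $\varepsilon_1=2J\varepsilon_0+1/\sqrt k\le CJ^2/\sqrt k$. For any finite set of matrices, Lemma~\ref{lem:bayes} and the minimax theorem give one decoder with risk at most $\varepsilon_1$ on all of them. So the closed sets of decoders with risk at most $\varepsilon_1$ at $A$ have the finite intersection property. By compactness, some decoder lies in all of them. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}

We may assume $\|\nu\|_1=1$. Let $I_0$ be a list of $2^J$ indices drawn independently from $\nu$. Obtain $I_{j+1}$ by splitting $I_j$ into pairs and keeping a random member of each pair, so that $I_J$ has one element. Let $A_j$ consist of the rows listed in $I_j$.

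For $j<J$, let $M_j$ be the estimate of $A_j$ from Theorem~\ref{thm:rec}, computed with independent sign matrices. Read the single row $M_J=A_J$ with one more query. These are $J^2k+1$ nonadaptive left queries. Write $|v|_j$ for the root mean square of a vector $v$ over the list $I_j$, and set
\[
Q(w)=12(J+1)\sum_{j=0}^J|M_jw|_j^2.
\]
The rows of each $M_j$ lie in $\B_*$, so $Q\le12(J+1)^2$ on $\B$.

Let $\Delta=\sup_{w\in\B}[\sum_i\nu_i\ip{a_i}{w}^2-|Aw|_0^2]$. By symmetrization, contraction and John's theorem,
\[
\E\Delta\le4\,\E\,\rad(A_0)\le4\sqrt{d/2^J}\le4/\sqrt k.
\]
Let $E_j=A_j-M_j$, with rows $e_1,e_2,\dots$, and let $\Delta_j=\sup_{w\in\B}[|E_jw|_j^2-|E_jw|_{j+1}^2]\ge0$. The expression in brackets equals
\[
\frac1{|I_j|}\sum_r\sigma_r\big(\ip{e_{2r-1}}{w}^2-\ip{e_{2r}}{w}^2\big),
\]
where the signs $\sigma_r$ record the halving and are independent of $E_j$. The square is $4$-Lipschitz on $[-2,2]$, and deleting terms does not increase a Rademacher sum in expectation. Treating odd and even rows separately, we get $\E\Delta_j\le8\,\E\,\rad(E_j)\le CJ^2/\sqrt k$.

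For $w\in\B$, the triangle inequality and $|v|_{j+1}\le\sqrt2\,|v|_j$ give
\[
|Aw|_j\le|M_jw|_j+|E_jw|_{j+1}+\sqrt{\Delta_j}\le(1+\sqrt2)|M_jw|_j+|Aw|_{j+1}+\sqrt{\Delta_j}.
\]
Summing over $j$ and applying Cauchy--Schwarz gives $|Aw|_0^2\le Q(w)+2J\sum_{j<J}\Delta_j$. So the supremum in the theorem is at most $\Delta+2J\sum_{j<J}\Delta_j$, which has expectation at most $CJ^4/\sqrt k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We sketch the increments of $\mu_t$ over dyadic time intervals. Let $b(t)$ be the largest power of two dividing $t$. Set $\nu_t=\mu_t-\mu_{t-b(t)}$ if $b(t)<t$, and $\nu_t=\mu_t$ otherwise. In iteration $t$, apply Theorem~\ref{thm:sketch} to $\nu_t$ with fresh randomness and parameter $k_t=\lceil k\,b(t)/T\rceil\le k$. Let $Q_t$ be the resulting form, and let $\zeta_t\ge0$ be the supremum in that theorem. Take $\psi_t=\sum_{s\le t}Q_s$.

Each iteration uses one round of left queries, including $A^\top p_t$, and one round for $Aw_t$. Since $\sum_{t\le T}b(t)\le T(1+\log_2T)$, there are $\Oh(\Lambda^3k)$ queries in total.

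Let $\mathcal C(t)$ be the set of positive integers reached from $t$ by iterating $s\mapsto s-b(s)$, including $t$. Then $\mu_t=\sum_{s\in\mathcal C(t)}\nu_s$. We have $D_{\psi_t}(u,w)=\psi_t(u-w)$ and $u-w\in2\B$, so \eqref{eq:dom} holds with $\xi_t=4\sum_{s\in\mathcal C(t)}\zeta_s$ for $t\ge1$. An index $s$ lies in $\mathcal C(t)$ only if $s\le t<s+b(s)$. Hence
\[
R_T\le4+\sum_{s\le T}\big(C\Lambda^2\|\nu_s\|_1+4b(s)\zeta_s\big).
\]
Given everything before the $s$-th sketch, $\zeta_s$ has mean at most $C\Lambda^4\|\nu_s\|_1/\sqrt{k_s}$, and $b(s)/\sqrt{k_s}\le T/\sqrt k$. The intervals $(s-b(s),s]$ with a given value of $b(s)$ are disjoint, so $\sum_s\|\nu_s\|_1\le(1+\log_2T)\|\mu_T\|_1$. Therefore $\E R_T\le\kappa\,\E\|\mu_T\|_1$ with $\kappa=C\Lambda^5(1+T/\sqrt k)$. Theorem~\ref{thm:game} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:unc}}

Let $s_j=1/(d\|\mathbf e_j\|)$, where $\mathbf e_j$ is the $j$-th basis vector, so that $\|s\|\le1$. For $w\in\B$, unconditionality gives $|w_j|\le ds_j$ and $\ip{|a_i|}{|w|}\le1$. Define
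\[
\phi_j(x)=(|x|+s_j)\log(1+|x|/s_j)-|x|.
\]
Then $\phi_j''(x)=1/(|x|+s_j)$, and $0\le\phi_j(w_j)\le|w_j|\log(1+d)$ for $w\in\B$.

If $g$ has independent standard Cauchy entries, then $(A^\top(\mu_tg))_j$ is a Cauchy variable with scale $(|A|^\top\mu_t)_j$. The absolute value of a standard Cauchy variable is below $1/2$ with probability less than $0.3$, and likewise above $2$. Take twice the coordinatewise median of the absolute values over $\Oh(\log(dT/\delta))$ such queries. By Hoeffding's inequality, with probability at least $1-\delta$, the result lies between $|A|^\top\mu_t$ and $4|A|^\top\mu_t$ for all $t\le T$. Let $h_t$ be the running maximum of these estimates. Since $\mu_t$ is nondecreasing, $h_t$ obeys the same bounds.

Set $\psi_t(w)=4\sum_jh_{t,j}\phi_j(w_j)$. For $w\in\B$ and any $v$, Cauchy--Schwarz gives
\[
\ip{a_i}{v}^2\le\ip{|a_i|}{|w|+s}\sum_j\frac{|a_{ij}|v_j^2}{|w_j|+s_j}\le2\sum_j|a_{ij}|\,\phi_j''(w_j)\,v_j^2.
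\]
So $\nabla^2\psi_t\succeq2\sum_i\mu_{t,i}a_ia_i^\top$ on $\B$, and \eqref{eq:dom} holds with $\xi_t=0$ for $t\ge1$. Also $\max_\B\psi_T\le16\log(1+d)\|\mu_T\|_1$. Apply Theorem~\ref{thm:game} with $\kappa=4+16\log(1+d)$. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}

We plant a chain of $T+1$ examples among many decoys. Consecutive examples are linked in a way that short sketches of the two do not reveal, so each round exposes at most one link. We need three lemmas. The first replaces exact queries by noisy ones.

\begin{lemma}\label{lem:noise}
Let $\Gamma$ be a standard Gaussian matrix. An algorithm with exact queries to $Z+\sigma\Gamma$ can be simulated by one that queries $Z$ at vectors of Euclidean norm at most $1$ and receives answers with fresh $N(0,\sigma^2I)$ noise. The simulation uses no more rounds or queries, and has the same output law for every $Z$.
\end{lemma}

\begin{proof}
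Process the queries one at a time. Let $P$ and $\Pi$ project onto the spans of the earlier left and right queries. The matrices $P(Z+\sigma\Gamma)$ and $(Z+\sigma\Gamma)\Pi$ are known. By induction, given the answers so far, $(I-P)\Gamma(I-\Pi)$ is distributed as the same projection of a fresh Gaussian matrix. A new right query reduces by Gram--Schmidt to a unit vector $u$ with $\Pi u=0$. Its answer has the law of $P(Z+\sigma\Gamma)u+(I-P)(Zu+\sigma\xi)$ with fresh Gaussian $\xi$, which one noisy query provides. Left queries are symmetric. Gram--Schmidt uses only the query vectors, so the rounds are preserved.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\omega_1,\dots,\omega_K$ be i.i.d.\ and independent of $\Theta$. Let $U$ be any random variable with at most $e^B$ values, and let $i$ be uniform on $[K]$ and independent of all these. Replacing $\omega_i$ by a fresh copy changes the law of $(\Theta,U,i,\omega_i)$ by at most $\sqrt{B/K}$ in total variation.
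\end{lemma}

\begin{proof}
By independence, $\sum_jI(\omega_j;\Theta,U)\le I(\omega_1,\dots,\omega_K;\Theta,U)\le B$. Apply Pinsker's and Jensen's inequalities.
\end{proof}

\begin{lemma}\label{lem:link}
Let $X,Y$ be uniform on $\Z_\lambda^m$, and let $F_X,F_Y$ satisfy $I(X;F_X)\le b$ and $I(Y;F_Y)\le b$. Let $\pi$ be a uniform permutation of $[m]$. Suppose $(X,F_X)$, $(Y,F_Y)$ and $\pi$ are independent, and let $m'<m$. Then the law of $(Y_{\pi(l)}-X_l)_{l\le m'}$ given $(F_X,F_Y,\pi)$ has expected total variation distance at most $b\sqrt{2\lambda/(m-m')}$ from uniform.
\end{lemma}

\begin{proof}
Let $u$ be the uniform law on $\Z_\lambda$. For laws $\rho,\rho'$ we have $\rho*\rho'-u=(\rho-u)*(\rho'-u)$. Bounding $\KL$ by $\chi^2$ and then using Pinsker's inequality,
\[
\KL(\rho*\rho'\|u)\le\lambda\|\rho-u\|_1^2\,\|\rho'-u\|_1^2\le4\lambda\KL(\rho\|u)\KL(\rho'\|u).
\]
Expand the expected divergence of the difference vector from uniform by the chain rule. Conditioning the $l$-th term also on $X_{<l}$ and $Y_{\pi(<l)}$ can only increase it. By independence of the two sides, the total is at most $4\lambda\sum_{l\le m'}\delta_l\delta_l'$, where
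\[
\delta_l=I(X_l;F_X\mid X_{<l}),\qquad\delta_l'=I(Y_{\pi(l)};F_Y\mid Y_{\pi(<l)},\pi).
\]
We have $\sum_l\delta_l\le b$. For a fixed set $S$, independence of the coordinates gives $\sum_{j\notin S}I(Y_j;F_Y\mid Y_S)\le b$. Since $\pi(l)$ is uniform outside $\pi(<l)$, we get $\delta'_l\le b/(m-m')$. So the expected divergence is at most $4\lambda b^2/(m-m')$, and Pinsker's inequality finishes the proof.
\end{proof}

\paragraph{Construction.}
Let $L=T+1$ and $\lambda=C_0N^3$ for a large integer constant $C_0$. Below, $o(1)$ tends to $0$ as $C_0\to\infty$, uniformly in $N$. Set
\[
m=\lambda^8,\qquad m'=m-m/\lambda,\qquad M=\lambda^{14},\qquad K=\lambda^{64},\qquad\sigma=\lambda^{-26}.
\]
Let $V=[M]\times[m]\times\Z_\lambda$, so $|V|=\lambda^{23}$. A \emph{pattern} $x=(\alpha,X)$ consists of a label $\alpha\in[M]$ and a string $X\in\Z_\lambda^m$. Let $\varphi(x)\in\R^V$ be the uniform distribution on $\{(\alpha,l,X_l):l\in[m]\}$.

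A \emph{table} assigns to each pair of labels $(\alpha,\beta)$ a permutation $\pi$ of $[m]$ and a vector $R\in\Z_\lambda^{m'}$. Patterns $(\alpha,X)$ and $(\beta,Y)$ are \emph{linked} if $Y_{\pi(l)}-X_l=R_l$ for all $l\le m'$. The table also defines a directed graph on $V$. It has an edge $(\alpha,l,c)\to(\beta,\pi(l),c')$ whenever $l>m'$ or $c'-c=R_l$. The supports of linked patterns are perfectly matched by $m$ such edges.

For each $t\in[L]$, draw a table, patterns $x_{t,i}$ and $y_{t,i}$ for $i\in[K]$, and an index $i_t\in[K]$, all independently and uniformly. Call this law $P_0$. Put $x_t^*=x_{t,i_t}$ and $y_t^*=y_{t,i_t}$, and let $x_0^*$ be a fixed pattern. Let $\Lk_t$ be the event that $x_{t-1}^*$ and $y_t^*$ are linked under table $t$. Let $P_s=P_0(\,\cdot\mid\Lk_1,\dots,\Lk_s)$. The instance is drawn from $P_L$.

A classifier has blocks $w^0,\dots,w^{2L}\in\R^V$. Write $\avg_\alpha$ for the average over the coordinates with label $\alpha$. The examples are the following linear forms in $w$:
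\begin{enumerate}
\item[(i)] $\ip{\varphi(x_0^*)}{w^0}$;
\item[(ii)] $w^{2t-1}(v)-w^{2t-2}(u)$, for each $t\in[L]$ and each edge $u\to v$ of graph $t$;
\item[(iii)] $\ip{\varphi(x_{t,i})}{w^{2t}}-\ip{\varphi(y_{t,i})}{w^{2t-1}}$, for each $t\in[L]$ and $i\in[K]$;
\item[(iv)] $-\avg_\alpha(w^{2L})$, for each $\alpha\in[M]$.
\end{enumerate}
Let $Z$ be the $2LK\times|V|$ matrix of the vectors $\varphi(\cdot)$ in (iii). In the actual data we replace $Z$ by $Z+\sigma\Gamma+\lambda^{-25}\one\one^\top$, and then divide all examples by $3$. With probability $1-o(1)$, all entries of $\Gamma$ are at most $\lambda$ in absolute value. Then the perturbed vectors are nonnegative, and each is within $2\lambda^{-2}$ of the original in $\ell_1$. In particular, Assumption~\ref{ass} holds.

\paragraph{The margin.}
Let $\delta=1/(8L)$. Give every coordinate of block $j$ the value $-1/2+j\delta$. Add $1$ on the support of $\varphi(x_t^*)$ in block $2t$. In block $2t-1$, add $1$ on the set $\mathcal N_t$ of out-neighbors of the support of $\varphi(x_{t-1}^*)$. The result lies in $\B$.

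Before the perturbation and scaling, the examples (i), (ii), (iv), and (iii) with $i=i_t$, all have value at least $\delta$. For $i\ne i_t$, the pattern $y_{t,i}$ is independent of $\mathcal N_t$. So $\varphi(y_{t,i})$ gives $\mathcal N_t$ mass $1/\lambda+\mathrm{Bin}(m',1/\lambda)/m$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these masses are at most $3/\lambda\le\delta/2$. Then every example has value at least $\delta/2$, and
\[
\gamma\ge(\delta/2-4\lambda^{-2})/3\ge1/(120T).
\]
The distribution in the theorem is $P_L$ conditioned on these two events of probability $1-o(1)$. It therefore suffices to analyze the unconditioned law.

\paragraph{Simplifying the algorithm.}
Give the algorithm all the tables. A query to $A$ and $|A|$ can then be answered by $2L$ left and $2L$ right queries to $Z+\sigma\Gamma$, one for each block. Here we use that taking absolute values in (iii) only changes the minus sign, on the event above. Apply Lemma~\ref{lem:noise} and fix the algorithm's random seed. Pad each round with zero queries to $2LN$ queries on each side. There are then fewer than $\lambda$ queries on each side in total.

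Round the right queries toward zero to multiples of $1/K$. This changes the joint law of the instance and the output by at most $\lambda\sqrt{2LK}/(K\sigma)=o(1)$. Round the output in the same way. The list of right queries, and also the last block of the output, now take at most $e^B$ values, where $B=\lambda|V|\log(2K+1)=\Oh(\lambda^{24}\log\lambda)$.

\paragraph{One link per round.}
Let $\V_s$ consist of the transcript of the first $s-1$ rounds and all tables, indices and patterns, except the strings $X$ of $x_{s-1}^*$ and $Y$ of $y_s^*$. Let $D_s$ be the total variation distance between the laws of $\V_s$ under $P_s$ and $P_{s-1}$. Since $P_{s-1}(\Lk_s)=\lambda^{-m'}$,
\[
D_s=\E_{P_{s-1}}\big(1-\lambda^{m'}P_{s-1}(\Lk_s\mid\V_s)\big)_+.
\]
Given $\V_1$, the string $Y$ is uniform, so $D_1=0$. We claim that for $2\le s\le L$,
\begin{equation}\label{eq:hyb}
D_s\le D_{s-1}+\Oh(\lambda^{-2}\log\lambda).
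\end{equation}

Under $P_{s-1}$, the strings $X$ and $Y$ are uniform and independent of the rest of the instance. Their posterior given $\V_s$ is proportional to the likelihood of the right answers times that of the left answers. Let $U$ be the list of right queries in the first $s-1$ rounds. Let $F_X$ and $F_Y$ be their answers at the two rows of $Z$ that hold $x_{s-1}^*$ and $y_s^*$. Let $\rho$ be the law of $(X,Y)$ proportional to the likelihood of the right answers alone. This is the posterior given $(F_X,F_Y)$ in the experiment in which $U$ and the two labels are fixed in advance.

Let $\mathcal H$ be the event that some left query in the first $s-1$ rounds has an entry of absolute value above $\lambda^{-30}$ at one of these two rows. Outside $\mathcal H$, changing $(X,Y)$ moves the mean of a left answer by at most $4\lambda^{-30}=4\lambda^{-4}\sigma$ in $\ell_1$. Except with probability $\Oh(\lambda^{-2})$, all noise entries are at most $\lambda\sigma$ in absolute value. Then, for every $(X,Y)$, the log-likelihood of the left answers is within $\lambda(4\lambda^{-3}+8\lambda^{-8})\le5\lambda^{-2}$ of its value at the true strings. In that case $P_{s-1}(\Lk_s\mid\V_s)\ge e^{-10\lambda^{-2}}\rho(\Lk_s)$. Hence
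\[
D_s\le\E_{P_{s-1}}\Phi+\Oh(\lambda^{-2}),\qquad\text{where }\Phi=\max\big\{\one_{\mathcal H},\ (1-\lambda^{m'}\rho(\Lk_s))_+\big\}\in[0,1].
\]

The queries of round $s-1$ are determined by the tables and the first $s-2$ rounds. Also, $\V_{s-1}$ contains $x_{s-1}^*$ and $y_s^*$. So $\Phi$ is a function of $\V_{s-1}$ and the fresh noise of round $s-1$, which gives
\[
\E_{P_{s-1}}\Phi\le\E_{P_{s-2}}\Phi+D_{s-1}.
\]

Under $P_{s-2}$, the indices $i_{s-1}$ and $i_s$ are independent of $Z$, the tables and the noise. Left queries have Euclidean norm at most $1$, so $P_{s-2}(\mathcal H)\le2\lambda\cdot\lambda^{60}/K=2\lambda^{-3}$.

Next, attach to each pattern the noise variables of its row in all right answers. Then $\rho(\Lk_s)$ is a function of $U$, the two patterns with their noise, and the entry $(\pi,R)$ of table $s$ at their labels. Apply Lemma~\ref{lem:sub} three times.
\begin{itemize}
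\item Replace $y_s^*$ and its noise by a fresh copy. Here $\Theta$ consists of table $s$ and of $x_{s-1}^*$ with its noise.
\item Do the same for $x_{s-1}^*$, with $\Theta$ equal to table $s$.
\item The pair of labels is now uniform and independent of $U$ and the table. Replace the table entry, which is one of $M^2$, by a fresh copy.
\end{itemize}
The total cost is $2\sqrt{B/K}+\sqrt B/M=\Oh(\lambda^{-2}\log\lambda)$.

Given $U$ and the labels, we are now in the setting of Lemma~\ref{lem:link}. Each right answer is a number in $[-1,1]$ plus $N(0,\sigma^2)$ noise, so we may take $b=\frac\lambda2\log(1+\sigma^{-2})=\Oh(\lambda\log\lambda)$. The average of $(1-\lambda^{m'}\rho(\Lk_s))_+$ over the uniform vector $R$ is exactly the total variation distance in that lemma. Its mean is at most $b\sqrt{2\lambda^2/m}=\Oh(\lambda^{-2}\log\lambda)$. This proves \eqref{eq:hyb}, and so $D_L=o(1)$.

\paragraph{The output.}
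Let $w$ be the output, let $\alpha$ be the label of $x_L^*$, and put
\[
\Xi=\ip{\varphi(x_L^*)}{w^{2L}}-\avg_\alpha(w^{2L}).
\]
Under $P_{L-1}$, the index $i_L$ is independent of $Z$ and the output. By Lemma~\ref{lem:sub} we may replace $x_L^*$ by a fresh pattern at cost $o(1)$. For a fresh pattern, $\Xi$ has mean zero and variance at most $1/m$. So $\Xi\le\lambda^{-2}$ with probability $1-o(1)$. Since $T=L-1$, $\Xi$ is a function of $\V_L$, and the same conclusion holds under $P_L$.

Under $P_L$, add the following $2L+2$ terms: example (i); example (iv) for $\alpha$; and, for each $t$, example (iii) with $i=i_t$ and the average of the examples (ii) along the matching from $x_{t-1}^*$ to $y_t^*$. Without the perturbation, the sum telescopes to $\Xi$. Allowing for the perturbation and the rounding,
\[
\min_i\ip{a_i}{w}\le\frac{2\lambda^{-2}+4L\lambda^{-2}}{3(2L+2)}\le\lambda^{-2}\le\frac\gamma2
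\]
with probability $1-o(1)$. Both $n$ and $d$ are polynomial in $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

\paragraph{The norm.}
Let $L=T+1$ and $b=(144N^3)^2$. To each non-root node $\tau$ of the complete $b$-ary tree of depth $L$, assign a Euclidean unit vector $u_\tau$, so that $|\ip{u_\tau}{u_{\tau'}}|\le1/b$ for $\tau\ne\tau'$. Normalized random sign vectors achieve this in dimension $\Oh(b^2L\log b)$. Identify their span with $\R^d$. Let $z_\tau$ be the sum of the vectors on the path from the root to $\tau$. The $z_\tau$ span $\R^d$, so $\B=\mathrm{conv}\{\pm z_\tau\}$ is the unit ball of a norm.

\paragraph{The adversary.}
Treat the output as a right query in round $L$. Let $\beta=\sqrt{\log n/(2T)}$, which lies in $[1/\sqrt T,1)$. Let $\tau_0$ be the root, $\rho_0=\one/n$ and $v_0=0$. After seeing the queries of round $t$, the adversary chooses $x_t\in\R^d$ and $v_t\in\R^n$ as follows.

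Let $\Pi_t$ project onto the span of all right queries so far. Its rank is at most $2N$. The Gram matrix of the children of $\tau_{t-1}$ has operator norm at most $2$. So some child $\tau_t$ has $\|\Pi_tu_{\tau_t}\|_2^2\le4N/b$. Set $x_t=(I-\Pi_t)u_{\tau_t}$.

For $t\le T$, consider the polytope of vectors in $[-1,1]^n$ that are orthogonal to all left queries so far, to $\rho_{t-1}$, to $\rho_{t-1}^2$, and to $\rho_{t-1}g_s$ for all $s<t$. Let $g_t$ be a vertex. There are at most $3N$ equations, so all but at most $3N$ entries of $g_t$ are $\pm1$. Put $\rho_t=\rho_{t-1}(\one-\beta g_t)$. By the orthogonality conditions, $\rho_t$ is a probability vector and
\[
\|\rho_t\|_2^2\le(1+\beta^2)^t/n\le n^{-1/2}.
\]
So $\rho_{t-1}$ gives any $3N$ coordinates mass at most $\sqrt{3N}\,n^{-1/4}\le1/2$. Hence $h_t=\ip{\rho_{t-1}}{g_t^2}\ge1/2$. Set $v_t=\frac\beta2\one+g_t/(2h_t)$ for $t\le T$, and $v_L=\frac\beta2\one$. All these vectors satisfy $\|v_t\|_\infty\le3/2$.

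The data matrix is
\[
A=\frac12\sum_{t=1}^L(v_t-v_{t-1})x_t^\top.
\]
For $s>t$, the vector $x_s$ is orthogonal to the right queries of round $t$, and $v_s-v_{s-1}$ is orthogonal to its left queries. So the adversary can answer round $t$ using only the first $t$ terms.

\paragraph{The margin.}
For any node $\tau$, the number $\ip{x_t}{z_\tau}$ is within $3L\sqrt{N/b}$ of the indicator that $\tau_t$ lies on the path to $\tau$. Let $j$ be the number of such $t$. The sum defining $A$ telescopes, so
\[
\|2Az_\tau-v_j\|_\infty\le9L^2\sqrt{N/b}\le\frac1{4\sqrt N}\le\frac\beta4.
\]
This gives Assumption~\ref{ass}. Taking $\tau=\tau_L$ gives $\gamma\ge\beta/8\ge\frac1{12}\sqrt{\log n/T}$.

\paragraph{The output.}
The output $w$ is orthogonal to $x_L$, so $Aw$ lies in the span of $v_1,\dots,v_T$. The orthogonality conditions give $\ip{\rho_T}{g_t}=\ip{\rho_t}{g_t}=-\beta h_t$, and hence $\ip{\rho_T}{v_t}=0$, for all $t\le T$. Thus $\rho_T^\top Aw=0$. Since $\rho_T$ is a probability vector, $\min_i\ip{a_i}{w}\le0$. \qed

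\section{Future directions}

Our results determine the number of rounds needed for the worst norm, up to logarithmic factors, for both randomized and deterministic methods. They do not determine the total number of queries. For randomized methods and general norms, it lies between $\Omega(\varepsilon^{-1})$ and $\Ot(\varepsilon^{-4/3})$, and we close this gap only for unconditional norms. It is also open whether the decoder of Theorem~\ref{thm:rec} can run in polynomial time given an oracle for the norm. Finally, without strict convexity the maximal margin classifier need not be unique, and our analysis does not say which one the dynamics approach.

\end{document}
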